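# Streaming Linear System Identification Without Mixing via Compensated Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming estimation of a $d$-dimensional linear dynamical system from one trajectory, when the data are accessed only through gradients. SGD with Reverse Experience Replay (SGD-RER), due to Jain, Kowshik, Nagaraj and Netrapalli, attains the optimal error in this model. It needs a strictly contractive system, a buffer longer than the mixing time $\tau_{\mathsf{mix}}$, and about $d\kappa\tau_{\mathsf{mix}}$ samples, where $\kappa$ is the condition number of the state covariance. We remove all three requirements. Our algorithm, Compensated Experience Replay (CER), stores $\tilde O(d)$ transitions chosen without looking at the data. After $\tilde O(d)$ samples it reproduces offline least squares up to an arbitrarily small fraction of the statistical error bound, even for systems with unit roots. If the system matrix has a known support with $s$ entries per row, memory and amortized time per sample fall to $\tilde O(sd)$. We also exhibit a unit-root system on which SGD-RER needs $e^{\Omega(d)}$ samples for every buffer size. The main tool is a near-optimal bound on the leverage scores of a trajectory that requires no mixing.

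## 1 Introduction

We wish to recover $A^*\in\mathbb R^{d\times d}$ from a stream $X_0,\dots,X_T$ generated by

$$X_{t+1}=A^*X_t+\eta_t, \tag{1}$$

where the $\eta_t$ are i.i.d. and centered, with covariance $\Sigma$. Offline, ordinary least squares (OLS) is nearly optimal even when the system never mixes [3, 4].

Jain, Kowshik, Nagaraj and Netrapalli [1] asked what a streaming first-order method can achieve. Let $G$ be the stationary covariance and $\tau_{\mathsf{mix}}=1/(1-\|A^*\|)$. Their main theorem states that if $\|A^*\|<1$, then with high probability SGD-RER satisfies

$$\|\hat A-A^*\|\le C\sqrt{\frac{(d+\log T)\,\sigma_{\max}(\Sigma)}{T\,\sigma_{\min}(G)}}+\text{lower order terms}. \tag{2}$$

The leading term is minimax optimal. However, the algorithm stores about $\tau_{\mathsf{mix}}\log T$ transitions, and the other terms become negligible only for $T\gtrsim d\,\kappa(G)\,\tau_{\mathsf{mix}}$. This threshold can be of order $d\tau_{\mathsf{mix}}^2$ on systems that OLS learns from about $d$ samples.

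We close this gap. CER keeps transition $t$ with probability about $d/t$. It minimizes the importance-weighted loss of the kept transitions, plus one linear term that compensates for the discarded ones. The table compares the guarantees, omitting powers of the logarithmic factor $\Lambda$ defined in (3).

| Method | Systems | Samples needed | Stored transitions | Gradient calls |
|---|---|---|---|---|
| SGD-RER [1] | $\lVert A^*\rVert<1$ | $d\kappa(G)\tau_{\mathsf{mix}}$, for (2) | $\tau_{\mathsf{mix}}$ | $T$ |
| CER (Theorem 1) | $\rho(A^*)\le1$ | $d$, to match OLS | $d$ | $T+d^3$ |
| Restarted CER (Theorem 3) | $\rho(A^*)<1$ | $d\tau$, for (2) | $d$ | $T+d\min(d,\sqrt{\kappa(G)})$ |

Here $\tau$ is the relaxation time of the covariance, which is $\tilde O(\tau_{\mathsf{mix}})$ when $\|A^*\|<1$. Storing $d$ transitions takes the same order of space as storing the estimate.

**Related Work.** Finite-time bounds for OLS appear in [3, 4], and Zhou and Tu [5] recently sharpened them to match the central limit theorem. Our rates have the form of those in [3]. What is new is that a first-order streaming method attains them. With unrestricted access to the data, recursive least squares computes OLS exactly in $O(d^2)$ time per step. As in [1], that method lies outside the model. For sparse systems we also improve on its time and memory.

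The guarantees we know for first-order methods all restrict the temporal dependence. The nonlinear extension of SGD-RER [2] assumes mixing. Its authors ask about the growth of memory with the mixing time and about the need to know the stability margin. For linear systems we make both dependences logarithmic. Mou et al. [6] prove instance-optimal bounds for averaged stochastic approximation after a burn-in proportional to the mixing time. The bounds of Kar et al. [7] for Markovian SGD also scale with it. Multiscale replay [8] need not know the mixing time, but its guarantee requires a buffer longer than it. The SGD analysis of Shen, Zhang and Zhou [9] assumes covariates with conditional mean zero, which excludes (1) unless $A^*=0$.

The algorithm combines known devices. A subsampled loss with a gradient correction is used in DANE [10] and is close to streaming SVRG [11] and the iterative Hessian sketch [12]. Restarted CER follows the same pattern. Algebraically, a CER update is a batched online Newton step [13] with a subsampled Hessian that is never formed. Calandriello et al. [14] analyze the regret of such steps under adaptive leverage sampling [15]. Our potential argument descends from these works and from Lai and Wei [16].

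Our main new ingredient shows that the leverage scores need not be computed, because the dynamics force them to be small. Earlier sampling methods for time series estimate the scores from data [17]. A priori bounds are known for noiseless exponential sums [18]. Our proof uses the classical relation between Toeplitz determinants and prediction errors, and a causal decomposition related to that of Ziemann [19].

**Paper Organization.** Section 2 sets up the problem and Section 3 describes CER. Section 4 states the results and Section 5 explains the ideas. Complete proofs are in the appendix.

## 2 Problem Setting and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius and $\kappa(\cdot)$ for the condition number. Let

$$\sigma^2=\sigma_{\min}(\Sigma),\qquad G_k=\sum_{j=0}^{k-1}(A^*)^j\Sigma (A^{*\top})^j,\qquad V_t=\sum_{i=0}^{t-1}X_iX_i^\top .$$

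The OLS estimate from the first $t$ transitions is $\hat A^{\mathsf{OLS}}_t$.

**Assumption 1 (Sub-Gaussian Noise).** We have $\Sigma\succ0$, and $\mathbb E e^{\langle a,\eta_t\rangle}\le e^{\nu a^\top\Sigma a/2}$ for all $a$ and some $\nu\ge1$.

Constants $c,C,C_0,\dots$ depend only on $\nu$.

**Assumption 2 (Initial State).** One of the following holds.

- **(S)** $\rho(A^*)<1$, and $X_0$ is stationary and independent of the noise. We put $\bar G=G=G_\infty$.
- **(D)** $\rho(A^*)<e^{1/T}$, and $X_0=x_0$ is deterministic. We put $\bar G=\sum_{j\ge0}e^{-2j/T}(A^*)^j(\Sigma+x_0x_0^\top)(A^{*\top})^j$.

Case (S) contains the setting of [1]. Case (D) includes all marginally stable systems. We call the system *tame* if (S) holds, or if (D) holds with $x_0=0$ and $A^*\Sigma A^{*\top}\preceq\Sigma$. Only the sparse result needs this extra hypothesis.

Fix $\delta\in(0,1/2)$. The algorithm is given a number

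$$\Lambda\ \ge\ \log\frac{e\,T\,d\,\|\bar G\|}{\sigma^2\delta}, \tag{3}$$

and $\tilde O$ hides powers of $\Lambda$.

**Remark.** In the setting of [1], $\|\bar G\|\le\tau_{\mathsf{mix}}\|\Sigma\|$. In case (D) with $\|A^*\|\le1$, we have $\|\bar G\|\le 2T\|\Sigma+x_0x_0^\top\|$. So $\Lambda$ is logarithmic in both cases. Strong non-normality enlarges it: a Jordan block of size $r$ on the unit circle contributes $O(r\log T)$.

**Problem Statement.** Transition $t$ has loss $\ell_t(A)=\frac12\|AX_t-X_{t+1}\|^2$. A *first-order replay algorithm* reads the stream once and may keep transitions in a buffer. It uses a current or buffered transition only by querying $\nabla\ell_t$. It also holds $O(1)$ matrices, which it manipulates only by linear combinations and Frobenius inner products. This class contains the updates of SGD and SGD-RER, and excludes recursive least squares.

We measure the parameter error $\|A-A^*\|$. In case (S) we also measure the excess prediction error $\operatorname{Tr}[(A-A^*)G(A-A^*)^\top]$.

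## 3 Algorithm

A small buffer of random past transitions can capture the curvature of the full loss, but it cannot average out the noise. A running sum of gradients averages the noise, but gives no curvature. CER uses both.

### 3.1 Compensated Experience Replay

**Algorithm 1 (CER).** The inputs are integers $T\ge m\ge q$. The *refresh times* are $t_0=m$ and $t_{j+1}=\min(T,\ t_j+\lfloor t_j/q\rfloor)$, ending at $t_K=T$.

Start with $A=0$, $D=0$ and an empty buffer. For $t=0,\dots,T-1$:

1. Let $p_t=\min(1,m/t)$, with $p_0=1$. Independently set $w_t=1/p_t$ with probability $p_t$, and $w_t=0$ otherwise. If $w_t>0$, store transition $t$ and its weight.
2. Set $D\leftarrow D+(1-w_t)\nabla\ell_t(A)$.
3. If $t+1$ is a refresh time, replace $A$ by a minimizer of
$$F(W)=\sum_{i\in\mathrm{buffer}}w_i\ell_i(W)+\langle D,W\rangle .$$
Then set $D\leftarrow D-\nabla F(A)$ and output $\hat A_{t+1}=A$.

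Between refresh times the previous estimate is kept.

We minimize $F$ by conjugate gradients. Its Hessian is $W\mapsto WH$ with $H=\sum_i w_iX_iX_i^\top$, so it has at most $d$ distinct eigenvalues. A Hessian product is a difference of two gradients. Hence, when $H\succ0$, at most $d+2$ evaluations of $\nabla F$ give the exact minimizer in real arithmetic. The solver stops at this budget in any case.

Exact minimization is not essential. The error bounds for Algorithm 1 hold for any deterministic solver, on the event that every refresh achieves

$$\|\nabla F(A)\|_F\le\epsilon\sigma^2/(2T), \tag{4}$$

where $\epsilon$ is the accuracy parameter of Section 4. The last update of $D$ in step 3 absorbs this residual.

To see the role of $D$, let $A_i$ be the estimate in use at time $i$, and suppose the minimizations are exact. Setting $\nabla F=0$ gives

$$(\hat A_t-A^*)H=\sum_{i<t}\eta_iX_i^\top+\sum_{i<t}(w_i-1)(A_i-A^*)X_iX_i^\top . \tag{5}$$

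Every noise vector has weight exactly one, as in OLS. On the right side, the sampling error multiplies only the estimation errors $A_i-A^*$.

### 3.2 A restarted variant

If the system mixes within the horizon, fewer refreshes suffice. Let $J=\lceil\Lambda\rceil$. *Restarted CER* runs consecutive phases of lengths

$$n_j=\big\lfloor \tfrac T4\big(J^{-1}+2^{j-J}\big)\big\rfloor,\qquad j=1,\dots,J.$$

Each phase inherits $A$, empties the buffer and resets $D=0$. It runs steps 1 and 2 with constant probability $\min(1,m'/n_j)$, where $m'=\lceil Cd\Lambda^2\rceil$. It ends with $\min(d,\lceil C\Lambda\sqrt{\bar\kappa}\rceil)$ conjugate gradient iterations on $F$, started from $A$. Here $\bar\kappa$ is any upper bound on $\kappa(G)$, possibly infinite.

## 4 Main Results

Assumptions 1 and 2 are in force throughout. Fix $\epsilon\in(0,1]$ and sufficiently large constants $C_1,C_2$. The parameters are:

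1. $q=\lceil C_1d\Lambda\rceil$;
2. $m=\lceil C_2d\Lambda^4/\epsilon^2\rceil$;
3. $k=\lfloor T/q\rfloor$ and $\chi=\log\det(I+G_k^{-1}\bar G)$, which appear only in the bounds. Always $\chi\le d\Lambda$.

**Theorem 1.** *Let $T\ge m$. With probability at least $1-\delta$, CER satisfies the following.*

*(a) At every refresh time $t$,*
$$\big\|\Sigma^{-1/2}(\hat A_t-\hat A_t^{\mathsf{OLS}})V_t^{1/2}\big\|\le\epsilon\sqrt d .$$

*(b) At the horizon,*
$$\big\|\Sigma^{-1/2}(\hat A_T-A^*)G_k^{1/2}\big\|\le C\sqrt{\frac{d+\chi+\log(1/\delta)}{T}} .$$

*(c) It stores $O(d\Lambda^5/\epsilon^2)$ transitions and makes $T+O(d^3\Lambda^7/\epsilon^2)$ gradient calls.*

In case (S), define

$$\tau=\min\{j:G_j\succeq G/2\},\qquad \tau_0=\min\{j:\sigma_{\min}(G_j)\ge\sigma_{\min}(G)/2\}\le\tau .$$

Since $G-G_j=(A^*)^jG(A^{*\top})^j$, we have $\tau\le\lceil\tau_{\mathsf{mix}}\log(2\kappa(G))\rceil$ when $\|A^*\|<1$.

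**Corollary 2.** *In case (S), let $T\ge\max(m,q\tau)$. With probability at least $1-\delta$,*

$$\|\hat A_T-A^*\|\le C\sqrt{\frac{(d+\log\frac1\delta)\,\sigma_{\max}(\Sigma)}{T\,\sigma_{\min}(G)}},\qquad \operatorname{Tr}\big[(\hat A_T-A^*)G(\hat A_T-A^*)^\top\big]\le C\,\frac{(d+\log\frac1\delta)\operatorname{Tr}\Sigma}{T}. \tag{6}$$

*If only $T\ge\max(m,q\tau_0)$, the first bound holds with $d\Lambda$ in place of $d+\log\frac1\delta$.*

**Theorem 3.** *In case (S), let $T\ge Cd\tau\Lambda^2$. With probability at least $1-\delta$, restarted CER satisfies (6), stores $O(d\Lambda^2)$ transitions, and makes at most $T+O(d\Lambda^3\min(d,\Lambda\sqrt{\bar\kappa}))$ gradient calls.*

Several comments are in order.

1. **Comparison with SGD-RER.** With $\delta=T^{-100}$, Corollary 2 gives (2) without lower order terms, and without the factor $\kappa(G)$ in the burn-in. With $\bar\kappa\asymp\kappa(G)$, Theorem 3 does so using $O(T)$ gradient calls once $T\ge\tilde O(d\tau+d\sqrt{\kappa(G)})$.

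2. **Learning before mixing.** The experiments of [1] use $\Sigma=I$ and a symmetric $A^*$ with eigenvalues $\rho$ and $\rho/3$. Here $\tau_0=1$ and $\kappa(G)\asymp\tau_{\mathsf{mix}}$. The burn-in falls from $\tilde O(d\tau_{\mathsf{mix}}^2)$ to $\tilde O(d)$, at the price of a factor $\sqrt\Lambda$ in the error.

3. **Unit roots.** Since $G_k\succeq\Sigma$, part (b) always gives error $O(\sqrt{\kappa(\Sigma)d\Lambda/T})$. For orthogonal $A^*$ with $\Sigma=I$ and $x_0=0$, it gives the faster rate $\tilde O(d/T)$. Part (a) transfers other bounds for OLS to CER by the triangle inequality.

4. **Costs.** For rapidly mixing systems, our memory exceeds that of SGD-RER by logarithmic factors. The replay term in (c) dominates the work until $T$ is about $d^3$. Our prediction bound holds with high probability, whereas that of [1] holds in expectation.

Now suppose that row $l$ of $A^*$ is known to be supported on a set $S_l$ of size $1\le s_l\le s$. Run CER with gradients masked to these supports and with $s$ in place of $d$ in $q$ and $m$. Run conjugate gradients row by row. All rows share one buffer.

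Let $\hat a_{t,l}$ and $a^*_l$ be the rows of $\hat A_t$ and $A^*$, and let $\hat a^{\mathsf{OLS}}_{t,l}$ be the least squares row supported on $S_l$. Define $\chi_l$ like $\chi$, using the principal submatrices indexed by $S_l$. Then $\chi_l\le s_l\Lambda$. In case (S), $\chi_l\le2s_l$ once $k\ge\tau$.

**Theorem 4 (Known support).** *Let the system be tame and $T\ge m$. With probability at least $1-\delta$, for all rows $l$ and refresh times $t$,*

$$\|V_t^{1/2}(\hat a_{t,l}-\hat a^{\mathsf{OLS}}_{t,l})\|^2\le\epsilon^2s_l\Sigma_{ll},\qquad \|G_k^{1/2}(\hat a_{T,l}-a_l^*)\|^2\le C\,\Sigma_{ll}\frac{s_l+\chi_l+\log(d/\delta)}{T}.$$

*The memory is $O(sd\Lambda^5/\epsilon^2)$ numbers and the total time is $O\big((T+s^3\Lambda^7/\epsilon^2)\sum_ls_l\big)$.*

In comparison, the Gram entries needed by restricted OLS can take $\min(d^2,s^2d)$ memory and time per step.

Finally, no choice of buffer size, replay order or stable step size gives SGD-RER these guarantees. Call a method *SGD with $r$-fold replay* if it has the following form:

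- It starts at $0$ and takes steps $A\leftarrow A-\gamma\nabla\ell_t(A)$ with $\gamma\ge0$ and $\gamma\|X_t\|^2\le1$.
- It uses each transition at most $r$ times.
- It outputs a convex combination of its iterates.

The order and the step sizes may depend on the whole trajectory. SGD-RER is such a method with $r=1$.

**Theorem 5.** *Let $d\ge4$, $\eta_t\sim\mathcal N(0,I)$ and $A^*=\operatorname{diag}(\rho I_{d-1},\frac12)$. Suppose that either*

- *$\rho=1$, $X_0=0$ and $r(1+\log T)\le(d-3)/50$; or*
- *$0\le\rho<1$, $X_0$ is stationary and $rT(1-\rho^2)\le(d-3)/50$.*

*Then SGD with $r$-fold replay has $\|\hat A-A^*\|\ge\frac14$ with probability at least $\frac12$.*

On the first system SGD-RER therefore needs $e^{\Omega(d)}$ samples, while CER needs $\tilde O(d)$.

## 5 Idea Behind Proofs

**Flat Leverage Scores.** Sampling at rate $\tilde O(d/t)$ approximates $V_t$ provided that $X_t^\top V_t^{-1}X_t=\tilde O(d/t)$. Bounding $X_t$ and $V_t$ separately loses a factor $d$, already for a random walk. We instead fix a direction $v$ and compare $Y_t=v^\top X_t$ with its own past.

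Predict $Y_t$ from $Y_0,\dots,Y_{t-1}$ with a ridge penalty $\lambda$. The prediction errors determine the increments of a log-determinant, and shift invariance makes these increments decrease. Choose $\lambda$ so that the log-determinant is of order $u$. Then the predictor has squared norm $O(u/t)$ and mean squared error $O(\lambda u/t)$.

The same log-determinant shows that $\sum_{i<t}Y_i^2\gtrsim\lambda u$ with probability $1-O(e^{-u})$. Combining these bounds eliminates $\lambda$ and gives $Y_t^2\lesssim(u/t)\sum_{i<t}Y_i^2$. Taking $u\asymp d\Lambda$ pays for a net of directions.

**A Potential for the Iterates.** The last term in (5) is a martingale whose size depends on the past errors $(A_i-A^*)X_i$. These errors depend in turn on that martingale. A matrix-valued potential bounds both together. The potential argument works because flat leverage makes the total leverage between two refreshes a small constant.

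**Comparison with OLS.** Given the trajectory, the sampling decisions are still independent. One application of the matrix Freedman inequality controls both $H-V_t$ and the last term in (5).

## 6 Conclusion

A first-order streaming algorithm with $\tilde O(d^2)$ memory can match offline least squares after $\tilde O(d)$ samples, whether or not the system mixes. The reason is that no single transition of a linear system has large leverage, so an oblivious buffer suffices.

We have not optimized the logarithms, and we do not know whether the $\tilde O(d^3)$ replay cost is necessary without mixing. Extending the leverage bound to nonlinear or controlled systems is also open.

## References

[1] P. Jain, S. S. Kowshik, D. Nagaraj, P. Netrapalli. Streaming linear system identification with reverse experience replay. arXiv:2103.05896, 2021.

[2] P. Jain, S. S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558, 2021.

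[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.

[4] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.

[5] Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

[6] W. Mou, A. Pananjady, M. J. Wainwright, P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

[7] A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar, N. Bambos. High-probability bounds for SGD under the Polyak–Łojasiewicz condition with Markovian noise. arXiv:2603.14514, 2026.

[8] M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

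[9] Y. Shen, Y. Zhang, W.-X. Zhou. SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371, 2026.

[10] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[11] R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[12] M. Pilanci, M. J. Wainwright. Iterative Hessian sketch. JMLR, 2016.

[13] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[14] D. Calandriello, A. Lazaric, M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.

[15] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[16] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

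[17] A. Eshragh, F. Roosta, A. Nazari, M. W. Mahoney. LSAR: Efficient leverage score sampling algorithm for the analysis of big time series data. arXiv:1911.12321, 2019.

[18] T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS, 2020.

[19] I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. IEEE Transactions on Automatic Control.

[20] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[21] J. A. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.

## Organization of the Appendix

Appendix A lists standard inequalities. Appendix B proves the leverage bound. Appendix C compares CER with OLS. Appendix D deduces Theorem 1, Corollary 2 and Theorem 4. Appendices E and F prove Theorems 3 and 5.

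## A Basic Lemmas and Notation

Write $\operatorname{Sym}(Q)=Q+Q^\top$. In case (S), we realize $X_0$ by extending the noise sequence to negative times.

Under either case of Assumption 2, $\mathbb EX_tX_t^\top\preceq e^2\bar G$ and $G_t\preceq e^2\bar G$ for $t\le T$. Moreover, any linear function of the trajectory, once centered, is sub-Gaussian with variance proxy $\nu$ times its variance.

**Fact 1.** If $\mathbb Ee^{\langle a,Y\rangle}\le e^{\nu a^\top Pa/2}$ for all $a$, and $b\ge\|P\|$, then

$$\mathbb E\exp\big(\|Y\|^2/(4\nu b)\big)\le\exp\big(\operatorname{Tr}P/(2b)\big).$$

Indeed, integrating over $a\sim\mathcal N(0,I/(2\nu b))$ bounds the left side by $\det(I-P/(2b))^{-1/2}$.

**Fact 2 (Self-normalized bound; [20], proof of Theorem 1).** Let $x_i$ be $\mathcal F_i$-measurable. Let $\xi_i\in\mathbb R^{n'}$ be $\mathcal F_{i+1}$-measurable, with $\mathbb E[e^{\langle a,\xi_i\rangle}\mid\mathcal F_i]\le e^{\nu\|a\|^2/2}$ for all $a$. Fix $t$ and $U_0\succ0$. Put $M=\sum_{i<t}\xi_ix_i^\top$ and $U=U_0+\sum_{i<t}x_ix_i^\top$. For every unit vector $a$,

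$$\mathbb E\exp\Big(\tfrac1{2\nu}\|U^{-1/2}M^\top a\|^2-\tfrac12\log\det(U_0^{-1}U)\Big)\le1 .$$

By Markov's inequality and a $\frac12$-net of size $5^{n'}$, with probability at least $1-e^{-u}$,

$$\|MU^{-1/2}\|^2\le C\big(\log\det(U_0^{-1}U)+n'+u\big).$$

**Fact 3 (Matrix Freedman inequality [21]).** Let $Y_i$ be symmetric $n\times n$ martingale differences. Suppose that almost surely $\|Y_i\|\le R$ and $\|\sum_i\mathbb E[Y_i^2\mid\text{past}]\|\le b$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|\ge x\Big)\le2n\exp\big(-x^2/(2b+2Rx/3)\big).$$

## B Leverage Scores of a Trajectory

### B.1 One direction

**Lemma 6.** *There is a constant $C_0$ with the following property. Fix a unit vector $v$, a number $u\ge1$ and a time $8C_0u\le t\le T$. Suppose that the system is tame or that $u\ge d\Lambda$. With probability at least $1-4e^{-u}$,*

$$(v^\top X_t)^2\le\frac{Cu}t\,v^\top V_tv,\qquad v^\top V_tv\ge c\,t\,v^\top G_kv\quad\text{for all }1\le k\le\frac t{8C_0u}.$$

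**Proof.** Set $C_0=16e^2(16e^2\nu^2+4\nu)$ and $\bar u=C_0u\le t/8$.

*Step 1: discounting.* In case (S), let $\alpha=1$ and $P=G$. In case (D), let $\alpha=e^{-1/t}$ and

$$P=\sum_{j\ge0}\alpha^{2j}(A^*)^j(\Sigma+x_0x_0^\top)(A^{*\top})^j.$$

Put $\tilde A=\alpha A^*$. In both cases,

$$\mathbb EX_0X_0^\top\preceq P\preceq\bar G,\qquad \tilde AP\tilde A^\top+\Sigma\preceq P. \tag{7}$$

Define $h_j=\Sigma^{1/2}(\tilde A^\top)^{j-1}v$ for $j\ge1$, and $h_j=0$ for $j\le0$. Let $Y_r=\alpha^rv^\top X_r$ and $\zeta_i=\alpha^{i+1}\Sigma^{-1/2}\eta_i$. Then

$$Y_r=v^\top\tilde A^rX_0+\sum_{i=0}^{r-1}h_{r-i}^\top\zeta_i .$$

For $i<t$, the covariance of $\zeta_i$ lies between $e^{-2}I$ and $I$.

Introduce a Gaussian comparison process with $\bar X_0\sim\mathcal N(0,P)$, transition matrix $\tilde A$ and noise $\mathcal N(0,\Sigma)$. Let $\bar Y_r=v^\top\bar X_r$. By (7), for any deterministic coefficients $a_r$,

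$$\mathbb E\Big(\sum_ra_rY_r\Big)^2\le\mathbb E\Big(\sum_ra_r\bar Y_r\Big)^2,\qquad \mathbb E\Big(\sum_ra_r\bar Y_{r+1}\Big)^2\le\mathbb E\Big(\sum_ra_r\bar Y_r\Big)^2. \tag{8}$$

*Step 2: a predictor of small norm.* Let $K_n$ be the covariance of $(\bar Y_0,\dots,\bar Y_{n-1})$. Put $f(n)=\log\det(I+K_n/\lambda)$, with $f(0)=0$. By continuity, we can choose $\lambda>0$ so that $f(t)=\bar u$. Define

$$\phi_n=\min_{b\in\mathbb R^n}\ \mathbb E\Big(\bar Y_n-\sum_{i=1}^nb_i\bar Y_{n-i}\Big)^2+\lambda\|b\|^2 .$$

The Schur complement formula gives $f(n+1)-f(n)=\log(1+\phi_n/\lambda)$. The second inequality in (8) gives $\phi_{n+1}\le\phi_n$. Thus $f$ is concave, and

$$\phi_t/\lambda\le e^{\bar u/t}-1\le2\bar u/t. \tag{9}$$

Let $b$ attain $\phi_t$, and put $Z=Y_t-\sum_{i=1}^tb_iY_{t-i}$. Then $\|b\|^2\le2\bar u/t$, and $\mathbb EZ^2\le2\lambda\bar u/t$ by (8). By sub-Gaussianity, $Z^2\le4\nu u\,\mathbb EZ^2$ with probability at least $1-2e^{-u}$. On that event, writing $Y=(Y_0,\dots,Y_{t-1})$,

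$$Y_t^2\le2\|b\|^2\|Y\|^2+2Z^2\le\frac{Cu}t\big(\|Y\|^2+\lambda\bar u\big). \tag{10}$$

*Step 3: the size of $\lambda$.* Let $1\le k\le t/(8\bar u)$. Then $\sum_{i\le k}|b_i|\le\sqrt k\,\|b\|\le\frac12$. Keep only the contributions of the last $k$ noise vectors to the prediction error. Young's convolution inequality gives

$$\phi_t\ge\sum_{j=1}^k\Big\|h_j-\sum_{i=1}^{j-1}b_ih_{j-i}\Big\|^2\ge\frac14\sum_{j=1}^k\|h_j\|^2 .$$

We have $\|h_1\|^2\ge\sigma^2$ and $\sum_{j\le k}\|h_j\|^2\ge e^{-2}v^\top G_kv$. Together with (9), these yield

$$\lambda\ge\sigma^2,\qquad\lambda\bar u\ge\frac t{8e^2}\,v^\top G_kv. \tag{11}$$

It remains to prove $\|Y\|^2\ge c\lambda\bar u$ with high probability.

*Step 4: splitting the log-determinant.* Let $Q_i\in\mathbb R^{t\times d}$ have rows $h_{r-i}^\top$ for $r=0,\dots,t-1$. Then

$$Y=y+\sum_{i=i_0}^{t-2}Q_i\zeta_i,$$

where $y$ is a function of $X_{i_0}$. In case (D) we take $i_0=0$. In case (S) we choose $i_0\le0$ below. Define

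$$W_i=\lambda I+\sum_{j>i}Q_jQ_j^\top,\qquad B_i=Q_i^\top W_i^{-1}Q_i .$$

Since $\det W_{i-1}=\det W_i\cdot\det(I+B_i)$,

$$\sum_{i=i_0}^{t-2}\log\det(I+B_i)=\log\det\Big(I+\lambda^{-1}\sum_{i\ge i_0}Q_iQ_i^\top\Big). \tag{12}$$

We claim that

$$\sum_{i=i_0}^{t-2}\operatorname{Tr}B_i\ge\bar u/4,\qquad \operatorname{Tr}B_i\le1\ \text{ for every }i. \tag{13}$$

For the first claim, it suffices to show that (12) is at least $\bar u/4$. There are three cases.

- In case (S), the right side of (12) tends to $f(t)=\bar u$ as $i_0\to-\infty$. Take $i_0$ sufficiently negative.
- In case (D) with $u\ge d\Lambda$, the matrix $K_t-\sum_{i\ge0}Q_iQ_i^\top$ is the contribution of $\bar X_0$. It is positive semidefinite, has rank at most $d$, and has norm at most $\operatorname{Tr}K_t\le t\|\bar G\|$. By (11), the quantity (12) is at least $\bar u-d\log(1+t\|\bar G\|/\sigma^2)\ge\bar u-u$.
- In the tame case of (D), the matrices $(A^*)^j\Sigma(A^{*\top})^j$ decrease in $j$. Let $r=\lfloor t/2\rfloor$, so that $\alpha^{2r}\le\frac12$. Summing in blocks of length $r$ gives $P\preceq2\sum_{j<r}\tilde A^j\Sigma(\tilde A^\top)^j$. Thus the comparison process, started from zero instead, has state covariance at least $P/2$ at time $r$. The principal submatrix of $\sum_{i\ge0}Q_iQ_i^\top$ on times $r,\dots,t-1$ therefore dominates $K_{t-r}/2$. So (12) is at least $f(t-r)/2$, which is at least $\bar u/4$ by concavity.

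For the second claim, given a finite set $\mathcal R$ of integers, define $B(i,\mathcal R)$ by

$$x^\top B(i,\mathcal R)x=\min_{(z_j)_{j>i}}\ \frac1\lambda\sum_{r\in\mathcal R}\Big(h_{r-i}^\top x+\sum_{j>i}h_{r-j}^\top z_j\Big)^2+\sum_{j>i}\|z_j\|^2 .$$

The ridge regression formula shows that $B_i=B(i,\{0,\dots,t-1\})$. The matrix $B(i,\mathcal R)$ increases with $\mathcal R$, is unaffected by times $r\le i$, and is invariant under a common shift of $i$ and $\mathcal R$.

Hence $B^{(n)}:=B(0,\{1,\dots,n\})$ increases with $n$. Also $B_i\preceq B^{(t-1-i)}$, with equality for $i\ge0$. Apply (12) with $i_0=0$ and with any $N\ge t$ in place of $t$, keeping $\alpha$ and $\lambda$ fixed. By concavity of $f$,

$$\sum_{n=1}^{N-1}\log\det(I+B^{(n)})\le f(N)\le N\bar u/t .$$

The summands increase, so letting $N\to\infty$ shows that each is at most $\bar u/t\le\frac18$. Thus $1+\operatorname{Tr}B_i\le\det(I+B_i)\le2$. This proves (13).

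*Step 5: the lower tail.* Let

$$y_i=y+\sum_{j=i_0}^iQ_j\zeta_j,\qquad \psi_i=y_i^\top W_i^{-1}y_i,\qquad a_i=Q_i^\top W_i^{-1}y_{i-1}.$$

Then $\psi_{i_0-1}\ge0$ and $\psi_{t-2}=\|Y\|^2/\lambda$. The Woodbury identity gives

$$W_i^{-1}-W_{i-1}^{-1}=W_i^{-1}Q_i(I+B_i)^{-1}Q_i^\top W_i^{-1}.$$

Since $B_i\preceq I$, it follows that

$$\psi_i-\psi_{i-1}\ge\Big(\tfrac12\|a_i\|^2+2a_i^\top\zeta_i\Big)+\omega_i,\qquad \omega_i:=\zeta_i^\top B_i\zeta_i .$$

The vector $a_i$ is determined before $\zeta_i$ is drawn. By sub-Gaussianity, the exponential of $-1/(4\nu)$ times the bracket has conditional mean at most one. So the brackets sum to at least $-4\nu u$ with probability at least $1-e^{-u}$.

The $\omega_i$ are independent and nonnegative, and $\mathbb E\omega_i\ge e^{-2}\operatorname{Tr}B_i$. Unit projections of $\zeta_i$ have fourth moment at most $16\nu^2$. Minkowski's inequality and (13) then give

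$$\mathbb E\omega_i^2\le16\nu^2(\operatorname{Tr}B_i)^2\le16\nu^2\operatorname{Tr}B_i .$$

With $\theta=1/(16e^2\nu^2)$, we obtain

$$\mathbb Ee^{-\theta\omega_i}\le\exp\big(-\theta\,\mathbb E\omega_i+\theta^2\mathbb E\omega_i^2/2\big)\le\exp\big(-\theta\operatorname{Tr}B_i/(2e^2)\big).$$

By (13), $\sum_i\omega_i\ge\bar u/(8e^2)-16e^2\nu^2u$ with probability at least $1-e^{-u}$. On both events, the choice of $C_0$ gives

$$\|Y\|^2\ge\lambda\bar u/(16e^2).$$

Combine this with (10) and (11). Since $\|Y\|^2\le v^\top V_tv$ and $(v^\top X_t)^2\le e^2Y_t^2$, the lemma follows. ∎

### B.2 All directions

Fix a set $S$ of $n$ coordinates and let $L=n\Lambda$. Let $x_t$ now denote the restriction of $X_t$ to $S$. From here through Appendix D, the symbols $V_t,G_k,\bar G$ denote the principal submatrices indexed by $S$.

**Proposition 7.** *Suppose that $n=d$ or that the system is tame. There is a constant $C_*\ge1$ such that, with probability at least $1-e^{-\Lambda}$, for all $C_*L\le t\le T$ and all $1\le k\le t/(C_*L)$,*

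$$x_t^\top V_t^{-1}x_t\le\frac{C_*L}t,\qquad V_t\succeq\frac t{C_*}G_k,\qquad\sigma^2I\preceq V_t\preceq\sigma^2e^{4\Lambda}I .$$

**Proof.** By (3), $\mathbb E\sum_{t\le T}\|X_t\|^2\le\sigma^2e^{2\Lambda}$. So this sum is at most $\sigma^2e^{4\Lambda}$, except with probability $e^{-2\Lambda}$. This gives the upper bound on $V_t$.

Take an $e^{-3\Lambda}$-net of the unit sphere of $\mathbb R^S$, of size at most $e^{4L}$. Apply Lemma 6 with $u=9L$ to every net point and every $t$. The total failure probability is at most $4Te^{-5L}\le e^{-3\Lambda}$.

Let $v$ be a unit vector and $v'$ its nearest net point. Each of

$$\|V_t^{1/2}(v-v')\|,\qquad|x_t^\top(v-v')|,\qquad\sqrt t\,\|G_k^{1/2}(v-v')\|$$

is at most $\sigma/T$. For large $C_*$, Lemma 6 gives $\|V_t^{1/2}v'\|^2\ge ct\sigma^2\ge4\sigma^2$. Therefore

$$\|V_t^{1/2}v\|\ge\tfrac12\|V_t^{1/2}v'\|\ge\sigma .$$

By the triangle inequality, both conclusions of Lemma 6 pass from $v'$ to $v$ with different constants. Hence $x_tx_t^\top\preceq(C_*L/t)V_t$ and $tG_k\preceq C_*V_t$. ∎

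## C Comparison with Least Squares

We treat the dense problem and a single sparse row together. Both have the form

$$y_t=\Theta^*x_t+\Omega^{1/2}\xi_t,\qquad\Omega\succeq\sigma^2I,$$

where $\xi_t$ has dimension at most $n$ and is sub-Gaussian as in Fact 2.

- In the dense problem, $n=s=d$, $y_t=X_{t+1}$ and $\Omega=\Sigma$.
- For row $l$, we take $S=S_l$, $y_t=(X_{t+1})_l$ and $\Omega=\Sigma_{ll}$.

The filtration is $\mathcal F_t=\sigma(X_0,\dots,X_t,w_0,\dots,w_{t-1})$. Let $\Theta_j$ be the estimate computed at time $t_j$.

**Proposition 8.** *Under the hypothesis of Proposition 7, with probability at least $1-5e^{-\Lambda}$, its conclusions hold and*

$$\big\|\Omega^{-1/2}(\Theta_j-\Theta^{\mathsf{OLS}}_{t_j})V_{t_j}^{1/2}\big\|\le\epsilon\sqrt n\qquad\text{for all }0\le j\le K .$$

We choose $C_1=24C_*$ first. Next we set $\beta=C_3q\Lambda$ for a large constant $C_3$. We choose $C_2$ last. Except at the final refresh, $t_{j+1}\ge t_j(1+\frac1{2q})$. Hence $K\le4q\Lambda$. Also $K+1\le T$.

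### C.1 The error recursion

Let $I_j=\{t_j,\dots,t_{j+1}-1\}$. Define

$$\Delta_j=\Omega^{-1/2}(\Theta_j-\Theta^*),\qquad e_i=\Delta_jx_i\quad(i\in I_j),$$

$$H_j=\sum_{i<t_j}w_ix_ix_i^\top,\qquad M_j=\sum_{i<t_j}\xi_ix_i^\top,\qquad R_j=\sum_{m\le i<t_j}(w_i-1)e_ix_i^\top .$$

Let $\mathcal E_j=\Omega^{-1/2}\nabla F(\Theta_j)$ be the solver's residual, before $D$ is adjusted. It is zero for exact minimization.

The gradient of loss $i$ at $\Theta$ is $((\Theta-\Theta^*)x_i-\Omega^{1/2}\xi_i)x_i^\top$, and $w_i=1$ for $i\le m$. Substituting into $\nabla F$ gives

$$\Delta_jH_j=M_j+R_j+\sum_{r\le j}\mathcal E_r . \tag{14}$$

Subtracting consecutive instances of (14) gives

$$\Delta_{j+1}H_{j+1}=\Delta_jH_{j+1}+g_j,\qquad g_j=\sum_{i\in I_j}(\xi_i-e_i)x_i^\top+\mathcal E_{j+1}.$$

When $H_{j+1}\succ0$, the potential $\Phi_j=\Delta_jH_j\Delta_j^\top$ therefore satisfies

$$\Phi_{j+1}=\Phi_j+\sum_{i\in I_j}\Big[(w_i-2)e_ie_i^\top+\operatorname{Sym}(\xi_ie_i^\top)\Big]+\operatorname{Sym}(\mathcal E_{j+1}\Delta_j^\top)+g_jH_{j+1}^{-1}g_j^\top . \tag{15}$$

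### C.2 Good events

For $i\ge m$, let $\bar e_i=e_i$ if

$$\|e_i\|^2\le\frac{4C_*L\beta}i\qquad\text{and}\qquad\Big\|\sum_{r=m}^ie_re_r^\top\Big\|\le3\beta,$$

and let $\bar e_i=0$ otherwise. Then $\bar e_i$ is $\mathcal F_i$-measurable, and $\sum_i\bar e_i\bar e_i^\top\preceq3\beta I$ always holds.

Each of the following five events adds at most $e^{-\Lambda}$ to the failure probability. Their constants do not depend on $C_2$ or $C_3$.

**(E1) Leverage.** The conclusions of Proposition 7 hold.

On this event, $V_{i+1}\preceq(1+C_*L/i)V_i$ for $i\ge m$. Since $|I_j|\le t_j/q$ and $q\ge24C_*L$, we get $V_i\preceq2V_{t_j}$ for $i\in I_j$. Hence

$$x_i^\top V_{t_j}^{-1}x_i\le\frac{2C_*L}i\quad(i\in I_j),\qquad\sum_{i\in I_j}x_i^\top V_{t_j}^{-1}x_i\le\frac1{12}. \tag{16}$$

Moreover $H_j\succeq V_m\succ0$, so conjugate gradients succeeds. More generally, (4) gives $\|\mathcal E_rV_t^{-1/2}\|\le\epsilon/(2T)$ for all $r$ and all $m\le t\le T$.

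**(E2) Sampling.** Condition on a trajectory satisfying (E1), and fix $j$. For $m\le i<t_j$, let $z_i$ be the vector obtained by stacking $\bar e_i/\sqrt\beta$ on $V_{t_j}^{-1/2}x_i$. It is determined by $w_0,\dots,w_{i-1}$, and

$$\|z_i\|^2\le5C_*L/i,\qquad\Big\|\sum_iz_iz_i^\top\Big\|\le4 .$$

Both $|w_i-1|$ and $\operatorname{Var}(w_i)$ are at most $i/m$. Apply Fact 3 to $(w_i-1)z_iz_i^\top$, with $R=5C_*L/m$ and $b=4R$, at the level

$$\epsilon_0=\sqrt{135C_*L\Lambda/m}\le\tfrac12 .$$

The failure probability is at most $4de^{-3\Lambda}$. Take a union bound over $j$ and read off the three blocks of the matrix. For all $j$,

$$\Big\|\sum_{m\le i<t_j}(w_i-1)\bar e_i\bar e_i^\top\Big\|\le\epsilon_0\beta,\qquad\Big\|\sum_{m\le i<t_j}(w_i-1)\bar e_ix_i^\top V_{t_j}^{-1/2}\Big\|\le\epsilon_0\sqrt\beta,$$

$$\big\|V_{t_j}^{-1/2}(H_j-V_{t_j})V_{t_j}^{-1/2}\big\|\le\epsilon_0 .$$

In particular, $H_j\succeq V_{t_j}/2$.

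**(E3) Cross term.** For all $j$, $\big\|\sum_{m\le i<t_j}\xi_i\bar e_i^\top\big\|\le C\sqrt{\beta L}$.

This follows from Fact 2 with covariates $\bar e_i$, $U_0=\beta I$ and $u=2\Lambda$, because $U\preceq4\beta I$.

**(E4) Noise between refreshes.** For $i\in I_j$, let $\bar x_i=V_{t_j}^{-1/2}x_i$ if $V_{t_j}\succ0$ and $\sum_{r=t_j}^ix_r^\top V_{t_j}^{-1}x_r\le1$. Let $\bar x_i=0$ otherwise. This truncation is inactive on (E1). Put $N_j=\sum_{i\in I_j}\xi_i\bar x_i^\top$.

Apply Fact 2 conditionally, with $U_0=I$. Here $U\preceq2I$ and $\log\det U\le1$. So for each unit vector $a$,

$$\mathbb E\big[\exp(\|N_j^\top a\|^2/(4\nu))\mid\mathcal F_{t_j}\big]\le e^{1/2}.$$

Multiplying over $j$, and using Markov's inequality and a $\frac12$-net, gives the event

$$\Big\|\sum_{j<K}N_jN_j^\top\Big\|\le C(K+L).$$

**(E5) Initial error.** We have $\|M_0V_m^{-1/2}\|^2\le CL$.

On (E1), this follows from Fact 2 with $U_0=\sigma^2I$. Since $H_0=V_m$, equation (14) then gives $\|\Phi_0\|\le CL$.

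### C.3 Proof of Proposition 8

Work on the intersection of (E1)–(E5). Let $\Psi_j=\sum_{m\le i<t_j}e_ie_i^\top$. We prove by induction that

$$\|\Phi_j+\tfrac12\Psi_j\|\le\beta. \tag{17}$$

The case $j=0$ follows from (E5).

Suppose (17) holds up to index $j$. For $r\le j$ we have $\|\Delta_rV_{t_r}^{1/2}\|^2\le2\beta$. By (16), $\|e_i\|^2\le4C_*L\beta/i$ for all $m\le i<t_{j+1}$, and $\|\Psi_{j+1}\|\le2\beta+\beta/6$. Thus $\bar e_i=e_i$ for all these $i$.

For $r\le j$, we have $H_{r+1}^{-1}\preceq H_r^{-1}\preceq2V_{t_r}^{-1}$. Split $g_r$ into its noise, error and residual parts. Bounding the error part by Cauchy–Schwarz and (16) gives

$$g_rH_{r+1}^{-1}g_r^\top\preceq6N_rN_r^\top+\frac12\sum_{i\in I_r}e_ie_i^\top+6\,\mathcal E_{r+1}V_{t_r}^{-1}\mathcal E_{r+1}^\top .$$

Insert this into (15) and sum over $r\le j$. The residual terms have total norm at most $\sqrt{2\beta}+2$. Hence

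$$\Phi_{j+1}+\tfrac12\Psi_{j+1}\preceq\Phi_0+\sum_{m\le i<t_{j+1}}\Big[(w_i-1)e_ie_i^\top+\operatorname{Sym}(\xi_ie_i^\top)\Big]+6\sum_{r\le j}N_rN_r^\top+(\sqrt{2\beta}+2)I .$$

By (E2)–(E5), the right side has norm at most

$$\beta/2+C\sqrt{\beta L}+C(K+L).$$

Since $K+L\le5q\Lambda$, this is at most $\beta$ for large $C_3$. This completes the induction. In particular, $\bar e_i=e_i$ for all $m\le i<T$.

The OLS error is $\Omega^{-1/2}(\Theta^{\mathsf{OLS}}_{t_j}-\Theta^*)=M_jV_{t_j}^{-1}$. By (14),

$$\Omega^{-1/2}(\Theta_j-\Theta_{t_j}^{\mathsf{OLS}})V_{t_j}^{1/2}=\Big(\Delta_j(V_{t_j}-H_j)+R_j+\sum_{r\le j}\mathcal E_r\Big)V_{t_j}^{-1/2}.$$

By (E2) and (17), its norm is at most

$$\epsilon_0\sqrt{2\beta}+\epsilon_0\sqrt\beta+\frac\epsilon2\le C\sqrt{\frac{C_3\,n\,s\,\Lambda^4}m}+\frac\epsilon2 .$$

This is at most $\epsilon\sqrt n$ for large $C_2$. ∎

## D Error Bounds: Proofs of Theorem 1, Corollary 2 and Theorem 4

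**Comparison with OLS.** Apply Proposition 8 once in the dense case, or to each of the $d$ rows in the sparse case. This gives Theorem 1(a) and the first bound of Theorem 4.

**Resources.** The expected buffer size is $\sum_tp_t\le m+1+m\log(T/m)\le m\Lambda$. By a Chernoff bound, the size is at most $2m\Lambda$ except with probability $e^{-\Lambda}$.

There are $K+1=O(s\Lambda^2)$ refreshes. Each makes at most $s+2$ passes over the buffer. Hence replay uses $O(s^3\Lambda^7/\epsilon^2)$ gradient calls. A stored transition takes $O(d)$ numbers, and a masked gradient takes $O(\sum_ls_l)$ operations. These give the stated costs.

So far the failure probability is at most $6de^{-\Lambda}\le\delta/2$.

**Distance to $A^*$.** We have $1\le k\le T/(C_*L)$, so $TG_k\preceq C_*V_T$ by Proposition 7. Apply Fact 2 with $U_0=TG_k$ and $U=U_0+V_T\preceq(1+C_*)V_T$. The determinant satisfies

$$\log\det(U_0^{-1}U)\le\log\det(I+G_k^{-1}\bar G)+\frac1T\operatorname{Tr}(\bar G^{-1}V_T).$$

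To see this, bound $U/T$ by $G_k+\bar G+V_T/T$ and use $\log\det(I+Q)\le\operatorname{Tr}Q$.

The trace term is the average of $\|\bar G^{-1/2}x_t\|^2$ over $t<T$. Each vector $\bar G^{-1/2}x_t$ has a mean of norm at most $e$. Its centered part satisfies Fact 1 with $P=e^2I$. By Jensen's and Markov's inequalities, the average is at most $C(n+u)$ with probability at least $1-e^{-u}$.

Outside a further event of probability $2e^{-u}$, we therefore have

$$\|M_KV_T^{-1/2}\|^2\le C\big(n+\log\det(I+G_k^{-1}\bar G)+u\big).$$

Combining this with Proposition 8 and $TG_k\preceq C_*V_T$ gives

$$\|\Delta_KG_k^{1/2}\|^2\le\frac CT\big(n+\log\det(I+G_k^{-1}\bar G)+u\big).$$

Take $u=\log(4/\delta)$ for Theorem 1 and $u=\log(4d/\delta)$ for Theorem 4. ∎

**Proof of Corollary 2.** If $T\ge q\tau$, then $G_k\succeq G/2$ and $\chi\le d\log3$. Write $E=\hat A_T-A^*$. Both bounds in (6) follow from Theorem 1(b) and

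$$\|E\|^2\le\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(G_k)}\|\Sigma^{-1/2}EG_k^{1/2}\|^2,\qquad\operatorname{Tr}(EG_kE^\top)\le\operatorname{Tr}(\Sigma)\,\|\Sigma^{-1/2}EG_k^{1/2}\|^2 . \tag{18}$$

If only $T\ge q\tau_0$, use the first inequality with $\sigma_{\min}(G_k)\ge\sigma_{\min}(G)/2$ and $\chi\le d\Lambda$. ∎

## E Restarted Replay: Proof of Theorem 3

The phase lengths sum to at most $T$, and $n_j\ge\frac T8(J^{-1}+2^{j-J})$. Fix a phase, of length $n\ge Cd\tau\Lambda$. With sums taken over this phase, let

$$V=\sum X_iX_i^\top,\qquad H=\sum w_iX_iX_i^\top,\qquad M=\Sigma^{-1/2}\sum\eta_iX_i^\top.$$

**Covariance bounds.** By stationarity, Proposition 7 applies to the phase. With $k=\tau$ it gives $V\succeq nG/(2C_*)$.

For an upper bound, let $A_G=G^{-1/2}A^*G^{1/2}$. Then $\|A_G\|\le1$ and $\|A_G^\tau\|^2\le\frac12$. If $v^\top Gv=1$, the covariance matrix of $(v^\top X_i)_i$ has trace $n$. Its norm is at most $2\sum_{r\ge0}\|A_G^r\|\le7\tau$.

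By Fact 1, $v^\top Vv\le C(n+\tau u)$ with probability at least $1-e^{-u}$. Taking $u=d\log9+\Lambda$ and a $\frac14$-net gives $V\preceq CnG$. Fact 1 also gives $\max_i\|G^{-1/2}X_i\|^2\le Cd\Lambda$.

Now condition on the trajectory, and apply Fact 3 to $(w_i-1)G^{-1/2}X_iX_i^\top G^{-1/2}/n$. Both $R$ and $b$ are $O(d\Lambda/m')$. For a large constant in $m'$,

$$\|G^{-1/2}(H-V)G^{-1/2}\|\le\frac n{32C_*},\qquad\text{and so}\qquad\frac{n}{4C_*}G\preceq H\preceq CnG .$$

A Chernoff bound limits the buffer to $2m'$ transitions. These five events fail with total probability at most $5Je^{-\Lambda}\le\delta/2$ over all phases.

**Noise.** In phase $j$, apply Fact 2 with $U_0=n_jG$ and failure probability $\delta2^{j-J-2}$. These probabilities sum to at most $\delta/2$. We obtain

$$\|MG^{-1/2}\|^2\le Cn_j\big(d+\log(1/\delta)+J-j\big).$$

**Contraction.** Write $\Delta=\Sigma^{-1/2}(A-A^*)$ for the error at the start of the phase, and put $\|\Delta\|_G=\|\Delta G^{1/2}\|$. As in (5), the exact minimizer of $F$ has error $\Delta'=(\Delta(H-V)+M)H^{-1}$. Therefore

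$$\|\Delta'\|_G\le\frac18\|\Delta\|_G+\frac{4C_*}n\|MG^{-1/2}\| .$$

After $r$ iterations, conjugate gradients has multiplied the distance to the minimizer by at most $2e^{-r/\sqrt{\kappa(H)}}$, in the norm $W\mapsto\|WH^{1/2}\|_F$. Here $\kappa(H)\le C\bar\kappa$. Passing to the norm $W\mapsto\|\Sigma^{-1/2}W\|_G$ costs a factor $C\sqrt{d\,\kappa(\Sigma)}\le Ce^\Lambda$.

So the prescribed iterations give an error $\Delta^+$ with $\|\Delta^+-\Delta'\|_G\le\frac19\|\Delta-\Delta'\|_G$. Consequently,

$$\|\Delta^+\|_G\le\frac14\|\Delta\|_G+C\sqrt{\frac{2^{J-j}\,(d+\log(1/\delta)+J-j)}T}.$$

Since $A^*GA^{*\top}\preceq G$, the initial error is at most $\sqrt{\|G\|}/\sigma$. By (3), its contribution after $J$ phases is at most $T^{-1/2}$. The noise term of phase $j$ is multiplied by $4^{j-J}$, so these terms form a convergent series. The final error thus satisfies

$$\|\Delta\|_G\le C\sqrt{(d+\log(1/\delta))/T}.$$

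Now (18), with $G$ in place of $G_k$, gives (6). Replay uses $O(Jm'\min(d,\Lambda\sqrt{\bar\kappa}))$ gradient calls, as claimed. ∎

## F Lower Bound: Proof of Theorem 5

Let $\theta$ be the last row of the iterate. Put $y_t=(X_{t+1})_d$ and $z=\theta^\top X_t-y_t$. Since $\gamma\|X_t\|^2\le1$, a step on transition $t$ satisfies

$$\|\theta-\gamma zX_t\|^2\le\|\theta\|^2-\gamma z^2-2\gamma zy_t\le\|\theta\|^2+\gamma y_t^2 .$$

A transition with $X_t=0$ does not change the iterate.

Let $X_t'$ denote the first $d-1$ coordinates of $X_t$. Every iterate, and hence the output, has a last row satisfying

$$\|\theta\|^2\le U:=r\sum_{t<T:\,X_t\ne0}\frac{y_t^2}{\|X_t'\|^2}.$$

The last coordinate evolves independently of the others, and $\mathbb Ey_t^2\le\frac43$. A $\chi^2$ variable with $d-1$ degrees of freedom has inverse moment $1/(d-3)$.

In the first case of the theorem, $X_t'\sim\mathcal N(0,tI)$. In the second, $X_t'\sim\mathcal N(0,I/(1-\rho^2))$. Respectively,

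$$\mathbb EU\le\frac{4r(1+\log T)}{3(d-3)}\qquad\text{and}\qquad\mathbb EU\le\frac{4rT(1-\rho^2)}{3(d-3)}.$$

Under either hypothesis, $\mathbb EU\le\frac2{75}<\frac1{32}$. By Markov's inequality, $U\le\frac1{16}$ with probability at least $\frac12$. On that event the last row of the output has norm at most $\frac14$. The last row of $A^*$ has norm $\frac12$, so $\|\hat A-A^*\|\ge\frac14$. ∎
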